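# Exact Minimax Generalization in Noiseless Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In noiseless inverse optimization (IO), a learner sees $T$ optimal decisions of an expert whose objective has $d$ unknown linear parameters, and must predict the decision in a new context. Fatemi et al. (2026) bound the probability of a large action-level mismatch by a binomial tail with $d$ terms. Their theorem requires the set of consistent parameters to have an interior point, and it is optimal up to universal constants. We remove the interior condition and determine the minimax value exactly. Let $n\le d-1$ be the dimension of the normalized parameter set. For all $T$ and $\varepsilon$, the smallest achievable worst-case probability of a mismatch above $\varepsilon$ is $\sum_{i<n}\binom Ti\varepsilon^i(1-\varepsilon)^{T-i}$. One policy attains this bound whenever the feasible feature sets are closed, or merely $\sigma$-compact. No learner improves on it, even for finite action sets. We also give a single-parameter estimator with mismatch at most $(2d+2\sqrt{d\log(1/\beta)}+\log(1/\beta))/T$ at confidence $1-\beta$. This second result allows arbitrary action sets and an expert with several optimal actions.

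## 1 Introduction

An expert who receives a context $s\sim\mathbb P_{\mathcal S}$ chooses an action from

$$
\mathcal A_{\theta^\star}(s),\qquad\text{where}\quad \mathcal A_\theta(s):=\operatorname*{argmax}_{a\in\mathbb A(s)}\ \langle\theta,\psi(s,a)\rangle .
\tag{1}
$$

The feasible sets $\mathbb A(s)$ and the features $\psi(s,a)\in\mathbb R^d$ are known, and $\theta^\star$ is not. Except in Section 2.2, we assume that the expert's optimal action is unique and denote it by $a^\star(s)$. From i.i.d. demonstrations $D_T=((s_t,a^\star(s_t)))_{t=1}^T$, a learner builds a policy $\hat a$. Its *action-level mismatch* is

$$
\operatorname{err}(\hat a):=\mathbb P_{\mathcal S}\big(\hat a(s)\ne a^\star(s)\big).
$$

The guarantees below are expressed through the binomial tail

$$
\Phi_k(T,\varepsilon):=\sum_{i=0}^{k-1}\binom Ti\varepsilon^i(1-\varepsilon)^{T-i},\qquad \varepsilon\in(0,1).
$$

The main theorem of Fatemi et al. (2026, Theorem 2.2) gives $\mathbb P(\operatorname{err}>\varepsilon)\le\Phi_d(T,\varepsilon)$ for the incenter estimator, provided that the cone of consistent parameters almost surely has nonempty interior. This condition holds for finite action sets. A single continuous decision variable can destroy it, because stationarity imposes a linear equation on $\theta$. The incenter program is then infeasible.

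The theorem also leaves the optimal guarantee undetermined. The accompanying lower bound for arbitrary learners matches it only up to constants, and the exact lower bound concerns only scenario estimators with a linear objective, up to a monotone transformation.

We address both points. Let $n\le d-1$ be the dimension of the normalized parameter set.

**(i) An upper bound without an interior point.** We construct a policy with $\mathbb P(\operatorname{err}>\varepsilon)\le\Phi_n(T,\varepsilon)$ for every model with $\sigma$-compact feature sets (Theorem 2.1). It breaks the ties of a scenario solution by differentiating the scenario program with respect to its margins.

**(ii) A single parameter for arbitrary action sets and ties.** An incenter computed within the span of the consistent parameters has mismatch $\mathcal O((d+\log(1/\beta))/T)$ with small explicit constants (Theorem 2.2). Neither an interior point nor a unique expert action is needed.

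**(iii) An exact lower bound for all learners.** No learner, randomized or not, has a worst-case guarantee below $\Phi_n(T,\varepsilon)$ (Theorem 3.1). This determines the minimax failure probability, sample complexity, expected mismatch and expected number of online mistakes, with equality at every sample size (Corollary 3.2).

### 1.1 Related work

**Generalization in IO.** The scenario-program view of IO that we use is due to Fatemi et al. (2026), and the incenter is due to Zattoni Scroccaro et al. (2025). For mixed-integer linear models, Kitaoka (2026) bounds the error of every strictly consistent parameter. That bound has an additional logarithm of the sample size and of the number of vertices.

**Scenario optimization.** Campi and Garatti (2008) proved that $\Phi_n$ bounds the violation tail of a convex scenario program in $n$ variables, with equality for fully supported programs. Equality there describes one estimator and does not exclude a better learner. Their theorem also concerns closed constraints, whereas recovering an action requires strict inequalities, possibly infinitely many. We use their proof method in Lemma A.2.

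**Multiclass learning.** For finite label sets, Daniely and Shalev-Shwartz (2014) learn linear predictors through a compression scheme of size $d$. Stable compression removes the logarithm from bounds of this kind (Bousquet et al., 2020). For any class of DS dimension $n$, Pabbaraju (2026) shows that $9.64\,(n+\log(2/\beta))/\varepsilon$ samples suffice for a vote of one-inclusion predictors. The density bound in that paper also gives expected error $n/(T+1)$. What is new in Theorem 2.1 is therefore the optimal tail, rather than the rate or the bound on the mean. For binary classes, Li et al. (2001) established the asymptotically optimal constant in the expected error.

**Online learning and multiple correct actions.** Under Euclidean normalization, the optimal cumulative regret in online IO is $\Theta(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). Regret charges little for a nearly optimal action, so these results do not control mismatch. Joshi et al. (2025) study demonstrations with several correct answers, with guarantees for finite reward classes. Section 2.2 adopts their goal of returning some optimal action.

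**Table 1.** Action-level guarantees, where $L=\log(1/\beta)$.

| Reference | Conditions | Upper bound | Lower bound for all learners |
|---|---|---|---|
| Fatemi et al. (2026) | unique optimum, interior point | tail $\Phi_d$ | matches up to constants |
| Pabbaraju (2026) | DS dimension $n$ | error $9.64(n+L+\log 2)/T$ | matches up to constants |
| **Theorems 2.1 and 3.1** | unique optimum, $\sigma$-compact features | tail $\Phi_n$, $n\le d-1$ | **exactly $\Phi_n$** |
| **Theorem 2.2** | any action sets, ties allowed | error $(2d+2\sqrt{dL}+L)/T$ | matches up to constants |

### 1.2 Problem terminology

For a demonstration $z=(s,a)$, define

$$
\Delta_z:=\{\psi(s,a)-\psi(s,b):b\in\mathbb A(s)\setminus\{a\}\},\qquad
N_z:=\{\theta\in\mathbb R^d:\langle\theta,\delta\rangle\ge0\ \ \forall\delta\in\Delta_z\}.
$$

The *consistency cone* of a finite dataset $D$ is $\mathcal C_D:=\bigcap_{z\in D}N_z$. It is closed and convex, and it contains $\theta^\star$. We write $D+z$ for $D$ with $z$ appended.

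We keep the normalization of Fatemi et al. (2026, Remark 1.1). Thus $\theta^\star$ belongs to a known closed convex set $\Theta\not\ni0$ that meets each positive ray at most once. Put $H:=\operatorname{aff}\Theta$ and $n:=\dim H$, and assume $n\ge1$. If $H$ contained $0$, a relative interior point of $\Theta$ could be rescaled within $\Theta$. Hence $0\notin H$ and $n\le d-1$.

Contexts and actions lie in standard Borel spaces, all maps and graphs specifying the model and the expert are Borel, and probability measures are completed. A policy may abstain, which counts as a mismatch. The symbols $\prec$ and $\preceq$ denote lexicographic order on finite or infinite real sequences.

## 2 Generalization Guarantees

The following example shows that ties can matter in a problem where the incenter is unavailable.

**Example 1 (One continuous and one binary decision).** Let $s\in\{-1,1\}$, $a=(u,b)\in\mathbb R\times\{0,1\}$ and $\psi(s,a)=(-u^2/2,\,u,\,sb)$. Take $\Theta=\{\theta:\theta_1=1\}$ and $\theta^\star=(1,1,1)$. The expert plays $u=1$ and $b=\mathbf 1\{s=1\}$. Every nonempty dataset has

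$$
\mathcal C_D=\{\theta:\theta_1=\theta_2\ge0,\ \theta_3\ge0\}.
$$

This cone contains no ball of $\mathbb R^3$, so the incenter does not exist. The consistent parameter of least norm in $\Theta$ is $(1,1,0)$, which leaves $b$ undecided in every context.

### 2.1 Optimal action-level upper bound

**Assumption 1.** For every $s$, the feature set $\psi(s,\mathbb A(s))$ is the union of given compact sets $X_1(s)\subseteq X_2(s)\subseteq\cdots$.

Closed feature sets satisfy this assumption: intersect them with growing balls. No convexity, boundedness or margin is required.

The incenter separates the expert's action from its competitors by a margin, and choosing the size of that margin uses one decision variable. We instead use infinitesimal margins, one for each of the compact sets

$$
\Delta_z^j:=\{\psi(s,a)-x:\ x\in X_j(s),\ \|\psi(s,a)-x\|\ge1/j\},\qquad j\ge1 .
$$

Since the expert's action is unique, these sets cover $\Delta_z$, and $\langle\theta^\star,\cdot\rangle$ has a positive lower bound on each of them. For $c\in\mathbb R^d$ and a finitely supported sequence $\eta=(\eta_1,\eta_2,\dots)\ge0$, set

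$$
K_z(\eta):=\{\theta\in H:\ \langle\theta,\delta\rangle\ge\eta_j\ \ \forall j\ge1,\ \delta\in\Delta_z^j\},
$$

$$
f_D(c,\eta):=\sup\Big\{\langle c,\theta\rangle-\tfrac12\|\theta\|^2:\ \theta\in\bigcap_{z\in D}K_z(\eta)\Big\}.
\tag{2}
$$

When (2) is feasible, its maximizer is the projection of $c$ onto the feasible set.

Let $e_1,e_2,\dots$ be the unit sequences and $e_0:=0$. We take successive one-sided derivatives in the margins, in the manner of Nesterov (2005):

$$
f_D^{(0)}:=f_D,\qquad
f_D^{(j+1)}(c,w):=\lim_{\tau\downarrow0}\frac{f_D^{(j)}(c,e_j+\tau w)-f_D^{(j)}(c,e_j)}{\tau}.
\tag{3}
$$

These limits exist and are finite (Lemma A.3). The *profile* of $D$ at $c$ is the sequence

$$
g_D(c):=\big(f_D^{(j)}(c,e_j)\big)_{j\ge0}.
$$

Call $u$ a *descent direction* of a sequence-valued map $g$ at $c$ if $g(c+u/i)\prec g(c)$ for all large integers $i$.

**The policy.** Draw $c\sim\mathcal N(0,I_d)$ once, independently of the data. In context $s$, the policy $\hat a_T^{\rm lex}$ plays the action $a$ such that

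$$
\psi(s,b)-\psi(s,a)\ \text{ is a descent direction of }g_{D_T}\text{ at }c\quad\text{for every }b\in\mathbb A(s)\setminus\{a\}.
\tag{4}
$$

At most one action qualifies (Appendix B.1), and the policy abstains if none does.

The gradient of the first entry of the profile is the projection $p$ of $c$ onto $\mathcal C_{D_T}\cap H$. An action satisfying (4) therefore belongs to $\mathcal A_p(s)$. So (4) is a tie-breaking rule for an ordinary scenario solution, and the next theorem says that this rule has no statistical cost.

**Theorem 2.1 (Action-level mismatch).** *Suppose that the expert's optimal action is unique and Assumption 1 holds. For every $\theta^\star\in\Theta$, every $\mathbb P_{\mathcal S}$, every $T\ge0$ and every $\varepsilon\in(0,1)$,*

$$
\mathbb P_{D_T,c}\big(\operatorname{err}(\hat a_T^{\rm lex})>\varepsilon\big)\le\Phi_n(T,\varepsilon).
$$

The proof, in Appendix B.1, has two parts. First, a demonstration that changes the profile must cut off the solution of (2) for suitably small margins. That event is governed by a convex program in only $n$ variables. Second, for almost every $c$, a demonstration that leaves the profile unchanged is predicted correctly. This part uses a theorem of Caravenna and Daneri (2010) on the faces of convex functions.

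### 2.2 Arbitrary action sets and non-unique experts

We now drop Assumption 1, uniqueness and knowledge of $\Theta$. The demonstrations $z=(s,a)$ are i.i.d. from any law $\mathbb P_Z$ under which $a\in\mathcal A_{\theta^\star}(s)$, where $\theta^\star\ne0$. In particular, the expert may break ties at random.

Let $V_D:=\operatorname{span}\mathcal C_D$, and let $P_{V_D}$ be the orthogonal projection onto it. The *relative incenter* is

$$
\hat\theta_D^{\rm ri}:=\operatorname*{argmin}_{\theta\in V_D}\ \|\theta\|^2
\quad\text{s.t.}\quad\langle\theta,\delta\rangle\ge\|P_{V_D}\delta\|\quad\forall z\in D,\ \delta\in\Delta_z .
\tag{5}
$$

The constraints say that the unit ball of $V_D$, translated to $\theta$, lies in $\mathcal C_D$. A convex cone has nonempty interior in its span, so (5) is always feasible and has a unique solution. If $V_D=\mathbb R^d$, this is the usual incenter. In Example 1 it equals $(1/\sqrt2,1/\sqrt2,1)$ and reproduces the expert.

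**Theorem 2.2 (Relative incenter).** *Let $\kappa$ be an integer such that $\dim V_{D_T}\ge d-\kappa$ almost surely; the value $\kappa=d-1$ is always valid. Put $k=d+\kappa$ and $\hat\theta=\hat\theta^{\rm ri}_{D_T}$. For $T\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
\mathbb P_Z\Big(a\in\mathcal A_{\hat\theta}(s)\subseteq\mathcal A_{\theta^\star}(s)\Big)\ \ge\ 1-\frac{k+\sqrt{2k\log(1/\beta)}+\log(1/\beta)}{T}.
$$

The proof is in Appendix B.2. On the displayed event, every greedy action of the learner is optimal for the expert. When the expert's action is unique, the event is $\mathcal A_{\hat\theta}(s)=\{a^\star(s)\}$, the same event as in the theorem of Fatemi et al.

## 3 Tightness of the Guarantees

### 3.1 A lower bound for every learner

To match Theorem 2.1, we need instances on which a learner can almost never guess an action that the data have not determined. We use contexts that reveal linear measurements of $\theta^\star$ at widely separated precisions. Predicting an unobserved measurement then requires $n$ finer ones.

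**Theorem 3.1 (Lower bound).** *Fix $\Theta$ as in Section 1.2 and $\gamma\in(0,1)$. There are a model with finitely many contexts and actions, a law $\mathbb P_{\mathcal S}$, and a finitely supported prior on $\theta^\star\in\Theta$ with the following properties. The expert's action is always unique. For every possibly randomized learner, every $T\ge0$ and every $\varepsilon\in(0,1-\gamma)$,*

$$
\mathbb P\big(\operatorname{err}(\hat a)>\varepsilon\big)\ge\Phi_n(T,\varepsilon+\gamma)-\gamma,
\qquad
\mathbb E\operatorname{err}(\hat a)\ge\min\Big\{1,\frac n{T+1}\Big\}-2\gamma .
$$

*The probability and expectation include the prior. The learner may know both the prior and $\mathbb P_{\mathcal S}$.*

*Proof.* **The model.** Choose $\theta_0,\dots,\theta_n$ such that $\theta(x):=\theta_0+\sum_ix_i\theta_i$ maps $[0,1]^n$ injectively into $\Theta$. These vectors are linearly independent because $0\notin H$. Hence there are $\ell_0,\dots,\ell_n\in\mathbb R^d$ with $\langle\theta(x),\ell_0\rangle=1$ and $\langle\theta(x),\ell_i\rangle=x_i$. Fix integers

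$$
M\ge n/\gamma,\qquad \Lambda=nM^{n-1},\qquad R\ge M\Lambda^{n-1}/\gamma,\qquad Q=2\Lambda R+1 .
$$

The context is uniform on $[M]$. For $j\in[M]$, let $v_j=(1,j,\dots,j^{n-1})$. Any $n$ of these vectors form an invertible Vandermonde matrix. Define

$$
\mathbb A(j)=Q^{-j}\mathbb Z\cap[0,1],\qquad \psi(j,a)=a\sum_{i=1}^n j^{\,i-1}\ell_i-\frac{a^2}2\ell_0 .
$$

The score under $\theta(x)$ is $a\langle v_j,x\rangle-a^2/2$, so the expert rounds $\langle v_j,x\rangle$ to the nearest point of $\mathbb A(j)$.

**The prior.** Let $\xi_1,\dots,\xi_M$ be independent and uniform on $\{0,\dots,R-1\}^n$. Set $x=\sum_lQ^{-l}\xi_l\in[0,1]^n$ and $\theta^\star=\theta(x)$. Each $\langle v_j,\xi_l\rangle$ is an integer in $[0,\Lambda R)$. Thus, for every integer $r\ge0$,

$$
0\le\sum_{l>r}Q^{-l}\langle v_j,\xi_l\rangle<\frac{\Lambda R\,Q^{-r}}{Q-1}=\frac{Q^{-r}}2 .
$$

The cases $r=0$ and $r=j$ show that the expert's action is unique and equals

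$$
a^\star(j)=\sum_{l\le j}Q^{-l}\langle v_j,\xi_l\rangle .
\tag{6}
$$

**Unresolved contexts.** Condition on the training contexts and on the learner's random seed. Let $I$ be the set of observed contexts. Let $U$ consist of those $j\notin I$ for which at most $n-1$ elements of $I$ exceed $j$.

Fix $j\in U$, and choose $I'\subseteq[M]\setminus\{j\}$ of size $n-1$ containing all elements of $I$ above $j$. Condition also on $\xi_l$ for all $l\ne j$. By (6), the training actions are now a function of $(\langle v_i,\xi_j\rangle)_{i\in I'}$, which takes at most $(\Lambda R)^{n-1}$ values.

Each such value fixes the prediction at $j$. That prediction is correct for at most one $\xi_j$ with this value, because $a^\star(j)$ determines $\langle v_j,\xi_j\rangle$ and the vectors $v_i$, $i\in I'\cup\{j\}$, form a basis. The probability of a correct prediction at $j$ is therefore at most

$$
(\Lambda R)^{n-1}/R^n\le\gamma/M .
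$$

By a union bound, $\operatorname{err}(\hat a)\ge|U|/M$ with probability at least $1-\gamma$.

**The size of $U$.** Generate the contexts as $s_t=\lceil Mu_t\rceil$, with $u_t$ independent and uniform on $(0,1]$. Let $1-Y$ be the $n$-th largest $u_t$, and put $Y=1$ if $T<n$. Then

$$
\mathbb P(Y>y)=\Phi_n(T,y)\quad(0<y<1),\qquad \mathbb EY=\min\{1,n/(T+1)\}.
\tag{7}
$$

The interval $(1-Y,1]$ contains at most $n-1$ of the $u_t$. It also contains $\lfloor MY\rfloor$ of the cells $((j-1)/M,j/M]$. Each of these cells that receives no sample corresponds to an element of $U$. Hence $|U|\ge MY-n$.

It follows that $\operatorname{err}(\hat a)\ge Y-\gamma$ with probability at least $1-\gamma$. Both claims now follow from (7). ∎

### 3.2 Exact minimax values

An *instance* consists of a model satisfying Assumption 1, a context law, and a parameter $\theta^\star\in\Theta$ with unique optimal actions. In the stochastic online protocol, the learner chooses $a_t$ after seeing $D_{t-1}$ and $s_t$, and then observes $a^\star(s_t)$.

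**Corollary 3.2 (Minimax values).** *For every $\Theta$ as in Section 1.2, every $T\ge0$ and every $\varepsilon\in(0,1)$,*

$$
\begin{aligned}
\inf_{\rm learner}\ \sup_{\rm instance}\ \mathbb P\big(\operatorname{err}(\hat a)>\varepsilon\big)&=\Phi_n(T,\varepsilon),\\
\inf_{\rm learner}\ \sup_{\rm instance}\ \mathbb E\operatorname{err}(\hat a)&=\min\{1,n/(T+1)\},\\
\inf_{\rm learner}\ \sup_{\rm instance}\ \mathbb E\sum_{t=1}^T\mathbf 1\{a_t\ne a^\star(s_t)\}&=\sum_{t=1}^T\min\{1,n/t\}.
\end{aligned}
$$

*The policy (4) attains all three infima. The values are unchanged if only finite models are allowed. In particular, the minimax sample complexity is $N_n(\varepsilon,\beta):=\min\{T:\Phi_n(T,\varepsilon)\le\beta\}$.*

*Proof.* Theorem 2.1 gives the first upper bound. Integrating over $\varepsilon$ and using (7) gives the second, and summing over rounds gives the third.

For the lower bounds, a supremum over instances is at least the average under the prior of Theorem 3.1. That prior does not depend on the sample size, so its bounds can also be summed over rounds. Let $\gamma\downarrow0$. ∎

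**Remark 3.3 (Unknown normalization).** Suppose that $d\ge2$, no set $\Theta$ is given, and every context has at least two actions. Any $\delta\in\Delta_{z_1}$ from the first demonstration satisfies $\langle\theta^\star,\delta\rangle>0$. We can therefore apply Theorem 2.1 to the remaining demonstrations with $\Theta=\{\theta:\langle\theta,\delta\rangle=1\}$. The lower bound still applies. The minimax sample complexity in this setting is thus either $N_{d-1}(\varepsilon,\beta)$ or $N_{d-1}(\varepsilon,\beta)+1$.

## 4 Limitations and Concluding Remarks

The binomial tail of scenario optimization, taken in the dimension of the normalized parameter set, is the exact statistical limit of noiseless IO. Reaching it does not require the consistency cone to have an interior point. Three questions remain.

**Computation.** The policy (4) is randomized and defined through limits, and we claim no running-time bound for it. The estimator (5) is a single convex program once $V_D$ is known, but its guarantee is weaker.

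**Ties and single parameters.** For experts with ties, and for learners that must return one parameter with unique greedy actions, our results place the coefficient of $1/T$ between $d-1$ and $2d-1$, apart from confidence terms. We have not determined its exact value.

**Few actions.** The action sets in Theorem 3.1 grow as $\gamma\downarrow0$. With a fixed bound on the number of actions, the minimax value may be smaller.

## Appendix A. Background and Helpful Lemmas

### A.1 Convex geometry and scenario programs

Both parts of the first lemma are classical.

**Lemma A.1.**

*(a) Let finitely many closed convex subsets of an $r$-dimensional affine subspace of $\mathbb R^d$ have a common point. The projection of $c$ onto their intersection equals its projection onto the intersection of at most $r$ of them.*

*(b) If finitely many convex cones in $\mathbb R^r$, not necessarily closed, have intersection $\{0\}$, then so do at most $2r$ of them.*

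*Proof.* (a) Let $p$ be the projection. Adjoin the convex set of points of the affine subspace that are strictly closer to $c$ than $p$ is. The enlarged family has empty intersection, so by Helly's theorem at most $r+1$ of its members do. The adjoined set must be one of them. Then $p$ is a nearest point, and hence the projection, for the others.

(b) The case $r=0$ is trivial. Suppose the claim fails, and choose a nonzero common vector for each subfamily of size at most $2r$. Replace each cone by the cone generated by the chosen vectors it contains. The new cones are polyhedral and still have intersection $\{0\}$, so the normals of their defining halfspaces positively span $\mathbb R^r$.

By Steinitz's theorem, a set that positively spans $\mathbb R^r$ has a subset of size at most $2r$ that does so. Thus at most $2r$ of the new cones have intersection $\{0\}$. This contradicts the choice of their common vector. ∎

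The next lemma is the bound of Campi and Garatti (2008). We need it for feasible sets without interior points, so we include a proof by their perturbation and moment method.

**Lemma A.2.** *Let $K,K_1,\dots,K_T$ be i.i.d. random closed convex subsets of $H$, all containing a fixed point. Let $p$ be the projection of a fixed $c$ onto $\bigcap_tK_t$. Then*

$$
\mathbb P\big(\mathbb P_K(p\notin K)>\varepsilon\big)\le\Phi_n(T,\varepsilon).
$$

*Proof.* We may assume $T\ge n$, since otherwise $\Phi_n=1$. Attach to each set two independent uniform marks $u_t,w_t\in(0,1)$. For fixed $\rho>0$, relax its constraint to $\operatorname{dist}(\theta,K_t)\le\rho u_t$, with $\theta\in H$. Let $p_I^\rho$ be the projection of $c$ under the relaxed constraints indexed by $I$.

If $t\notin I$, then $u_t$ is independent of $(p_I^\rho,K_t)$, so constraint $t$ almost surely does not hold with equality at $p_I^\rho$. By Lemma A.1(a), at most $n$ constraints are therefore active at $p^\rho_{[T]}$, almost surely. By convexity, deleting inactive constraints does not change the solution. Define the *basis* as the set of active indices, padded to size $n$ with the inactive indices that have the smallest marks $w_t$.

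For a set $B$ of $n$ indices, let $q_B$ be the conditional probability, given the data in $B$, that a fresh triple $(K,u,w)$ has both of these properties:

- $\operatorname{dist}(p_B^\rho,K)<\rho u$;
- $w>w_t$ for every $t\in B$ that is inactive at $p_B^\rho$.

Up to a null event, $B$ is the basis exactly when each of the other $T-n$ triples has both properties. Summing over $B$ gives

$$
\binom Tn\,\mathbb E\,q_{[n]}^{\,T-n}=1\qquad\text{for every }T\ge n .
$$

These are the moments of the density $n(1-q)^{n-1}$ on $[0,1]$. A law on $[0,1]$ is determined by its moments, so this is the density of $q_{[n]}$. Consequently,

$$
\mathbb P(1-q_{\rm basis}>\varepsilon)=\binom Tn\int_\varepsilon^1nv^{n-1}(1-v)^{T-n}\,dv=\Phi_n(T,\varepsilon).
$$

The quantity $v^\rho:=\mathbb P_K(\operatorname{dist}(p^\rho_{[T]},K)>\rho)$ is at most $1-q_{\rm basis}$. Hence $\mathbb P(v^\rho>\varepsilon)\le\Phi_n(T,\varepsilon)$.

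Now let $\rho\to0$ along a sequence. We have $\|p^\rho_{[T]}-c\|\le\|p-c\|$, and every limit point of $p^\rho_{[T]}$ lies in $\bigcap_tK_t$. Thus $p^\rho_{[T]}\to p$. Since $K$ is closed, Fatou's lemma gives $\mathbb P_K(p\notin K)\le\liminf v^\rho$. A second application of Fatou's lemma, to the indicators $\mathbf 1\{v^\rho>\varepsilon\}$, completes the proof. ∎

### A.2 Lexicographic derivatives

Fix $m\ge1$. Call $\varphi:\mathbb R_+^m\to[-\infty,\infty)$ *admissible* if it is concave, nonincreasing in each coordinate, and finite near $0$. Define $\varphi^{(0)},\dots,\varphi^{(m)}$ as in (3), and let $[\varphi]:=(\varphi^{(j)}(e_j))_{j=0}^m$.

For $\tau_1,\dots,\tau_m\in\{1,\frac12,\frac13,\dots\}$, put

$$
\eta(\tau):=\tau_1e_1+\tau_1\tau_2e_2+\dots+\tau_1\cdots\tau_me_m,\qquad
\operatorname{Liminf}:=\liminf_{\tau_m\to0}\cdots\liminf_{\tau_1\to0}.
$$

The limit in $\tau_1$ is taken first. Fatou's lemma holds for $\operatorname{Liminf}$, by $m$ applications of its usual form.

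**Lemma A.3.** *Let $\varphi$ and $\chi$ be admissible.*

*(a) The derivatives $\varphi^{(1)},\dots,\varphi^{(m)}$ exist and are finite on $\mathbb R^m_+$.*

*(b) If $[\varphi]\prec[\chi]$, then $\operatorname{Liminf}\mathbf 1\{\varphi(\eta(\tau))<\chi(\eta(\tau))\}=1$.*

*(c) If $\varphi\le\chi$, then $[\varphi]\preceq[\chi]$.*

*Proof.* (a) The difference quotients of an admissible function are nonpositive and are finite for small $\tau$. By concavity, they do not decrease as $\tau\downarrow0$. Their limit is therefore finite, and it is again concave and nonincreasing. Repeat this argument at each level.

(b) Put $h_j=\chi^{(j)}-\varphi^{(j)}$. Define $w_m=e_m$ and $w_j=e_j+\tau_{j+1}w_{j+1}$ for $j<m$, so that $w_0=\eta(\tau)$. With $\tau_{j+2},\dots,\tau_m$ fixed, (3) says that

$$
h_j(w_j)=h_j(e_j)+\tau_{j+1}h_{j+1}(w_{j+1})+o(\tau_{j+1}).
\tag{8}
$$

Let $r$ be the first index with $h_r(e_r)\ne0$. By hypothesis, $h_r(e_r)>0$. If $r=m$, this says $h_r(w_r)>0$. If $r<m$, then (8) gives $h_r(w_r)>0$ for all small $\tau_{r+1}$.

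For $j<r$ we have $h_j(e_j)=0$. By (8), $h_{j+1}(w_{j+1})>0$ then implies $h_j(w_j)>0$ for all small $\tau_{j+1}$. Descending to $j=0$ proves (b).

(c) Otherwise $[\chi]\prec[\varphi]$, and (b) would give a point where $\chi<\varphi$. ∎

### A.3 Descent directions at a generic point

For a convex function $h:\mathbb R^r\to\mathbb R$, define the *face* $F_p$ as the set of points where $h$ is differentiable with gradient $p$. Each face is convex, and $h$ is affine on it.

**Theorem A.4 (Caravenna and Daneri, 2010).** *The disintegration of Lebesgue measure over the faces of $h$ has, on almost every face $F_p$, a conditional measure equivalent to the $(\dim F_p)$-dimensional Hausdorff measure on $F_p$.*

We use only the following consequence. If a Lebesgue measurable set meets every face in a null set for the Hausdorff measure of that face's dimension, then it is Lebesgue null.

Call a map $g=(g_0,g_1,\dots)$ *layerwise convex* if each $g_j$ is convex on every segment on which $g_0,\dots,g_{j-1}$ are affine. In particular, $g_0$ is convex.

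**Lemma A.5.** *Let $U$ be an open convex subset of a Euclidean space. Let $g,g':U\to\mathbb R^l$ be Borel and layerwise convex, with $g\preceq g'$ on $U$. For almost every $c$ satisfying $g(c)=g'(c)$, every descent direction of $g$ at $c$ is a descent direction of $g'$ at $c$.*

*Proof.* Call $c$ *bad* if $g(c)=g'(c)$ and some vector $u$, called a witness, is a descent direction of $g$ but not of $g'$ at $c$. A witness is necessarily nonzero. The bad set is a projection of a Borel set, so it is Lebesgue measurable. We show that it is null by induction on $l$. For $l=0$ there are no descent directions.

Let $l\ge1$. The claim is local, so we may take $U$ to be a ball on which $g_0$ is Lipschitz. Extend $g_0$ to a finite convex function on the whole space. Discard the null set where $g_0$ or $g_0'$ is not differentiable.

Let $c$ be a remaining bad point, with witness $u$. Since $g_0\le g_0'$ with equality at $c$, the two functions have the same gradient $p$ there. Descent for $g$ gives $\langle p,u\rangle\le0$. A strict inequality would give descent for $g'$, so $\langle p,u\rangle=0$.

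Convexity and descent now force $g_0$ to be constant on a segment $[c,c+tu]$ with $t>0$. Any subgradient at an interior point of this segment is also a subgradient at $c$, and hence equals $p$. Therefore $u$ is parallel to the affine hull of the face $F_p$ of $g_0$. In particular, zero-dimensional faces contain no remaining bad points.

Fix a face $F$ of positive dimension. Its bad points lie in

$$
E=\{c\in F\cap U:g_0'(c)\le g_0(c)\}.
$$

This set is convex, because $g_0$ is affine on $F$. Let $W$ be its interior relative to $\operatorname{aff}F$, which may be empty. By convexity, $E\setminus W$ is null in $\operatorname{aff}F$.

On $W$, the functions $g_0$ and $g_0'$ coincide and are affine. Deleting this first entry leaves two Borel, layerwise convex maps $W\to\mathbb R^{l-1}$ that are still ordered by $\preceq$. At a remaining bad point of $W$, a witness $u$ is parallel to $\operatorname{aff}F$, and the common first entry is locally constant along $u$. The point is thus bad for the shortened maps. By induction, such points form a null set in $\operatorname{aff}F$.

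This holds for every face, so Theorem A.4 completes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 2.1

Write $g_D^m$ for the entries $0,\dots,m$ of the profile $g_D$.

**Step 1: properties of the profile.** Restrict $\eta$ to its first $m$ coordinates. The constraints in (2) are jointly convex in $(\theta,\eta)$ and tighten as $\eta$ grows. For small $\eta$ they are satisfied by $\theta^\star$, by compactness of the sets $\Delta_z^j$. Thus $f_D(c,\cdot)$ is admissible, and $g_D^m(c)=[f_D(c,\cdot)]$.

The sets $\Delta_z^j$ have Borel graphs with compact sections, so they are Borel compact-valued maps of $z$. It follows that $f_D$, and hence the profile, is jointly Borel in the data and $c$. The event that the expert's action satisfies (4) is co-analytic, and therefore measurable after completion.

Since $f_{D+z}\le f_D$, Lemma A.3(c) gives

$$
g_{D+z}^m(c)\preceq g_D^m(c)\qquad\text{for all }c .
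\tag{9}
$$

Let $z\in D$, $\delta\in\Delta_z^m$ and $t>0$. Every feasible $\theta$ in (2) satisfies $\langle\theta,\delta\rangle\ge\eta_m$, so

$$
f_D(c-t\delta,\eta)\le f_D(c,\eta)-t\eta_m .
$$

The right side is admissible. Its sequence $[\,\cdot\,]$ is $g_D^m(c)$ with the last entry lowered by $t$. Lemma A.3(c) therefore gives

$$
g_D^m(c-t\delta)\prec g_D^m(c)\qquad(z\in D,\ \delta\in\Delta_z^m,\ t>0).
\tag{10}
$$

Next, $g_D$ is layerwise convex. We show by induction that $f_D^{(j)}(\cdot,w)$ is convex on any segment where entries $0,\dots,j-1$ of the profile are affine. For $j=0$ and feasible $w$, it is a supremum of affine functions. If entry $j$ is also affine on the segment, then for small $\tau$ the quotient in (3) is a convex function minus an affine one. Its limit is convex, which completes the induction.

Finally, $g_D(c+v)\prec g_D(c)$ and $g_D(c-v)\prec g_D(c)$ cannot both hold. If they did, each entry in turn would be convex on $[c-v,c+v]$ and no larger at the endpoints than at the midpoint. Every entry would then be constant there, a contradiction. So $u$ and $-u$ are never both descent directions, and at most one action satisfies (4).

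**Step 2: a fresh demonstration rarely changes the profile.** Fix $c$. For a fresh demonstration $z=(s,a^\star(s))$, define

$$
W_m(D):=\mathbb P_z\big(g^m_{D+z}(c)\ne g^m_D(c)\big),\qquad
W(D):=\mathbb P_z\big(g_{D+z}(c)\ne g_D(c)\big).
$$

For the analysis only, let $\widetilde K_z(\eta)$ equal $K_z(\eta)$ if that set contains $\theta^\star$, and equal $H$ otherwise. Let $\tilde p_D(\eta)$ be the projection of $c$ onto $\bigcap_{z\in D}\widetilde K_z(\eta)$, and put

$$
v_\eta(D):=\mathbb P_z\big(\tilde p_D(\eta)\notin\widetilde K_z(\eta)\big).
$$

For each fixed $\eta$, Lemma A.2 gives $\mathbb P(v_\eta(D_T)>\varepsilon)\le\Phi_n(T,\varepsilon)$.

Suppose that $g^m_{D+z}(c)\ne g^m_D(c)$. By (9) and Lemma A.3(b),

$$
\operatorname{Liminf}\mathbf 1\{f_{D+z}(c,\eta(\tau))<f_D(c,\eta(\tau))\}=1 .
$$

For fixed $\tau_2,\dots,\tau_m$ and small $\tau_1$, we have $\widetilde K=K$ for all of the finitely many members of $D+z$. A strict decrease in value then means that the maximizer for $D$ violates the constraint of $z$. Hence

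$$
\operatorname{Liminf}\mathbf 1\{\tilde p_D(\eta(\tau))\notin\widetilde K_z(\eta(\tau))\}=1 .
$$

Fatou's lemma over $z$ gives $W_m(D)\le\operatorname{Liminf}v_{\eta(\tau)}(D)$. Therefore

$$
\mathbf 1\{W_m(D)>\varepsilon\}\le\operatorname{Liminf}\mathbf 1\{v_{\eta(\tau)}(D)>\varepsilon\}.
$$

Fatou's lemma over $D_T$ now gives $\mathbb P(W_m(D_T)>\varepsilon)\le\Phi_n(T,\varepsilon)$. Since $W_m\uparrow W$, we obtain, for every $c$,

$$
\mathbb P\big(W(D_T)>\varepsilon\big)\le\Phi_n(T,\varepsilon).
\tag{11}
$$

**Step 3: an unchanged profile implies a correct prediction.** Fix $D$ and $z=(s,a^\star(s))$. By Step 1, Lemma A.5 applies to $g=g^m_{D+z}$ and $g'=g^m_D$ for every $m$. Let $c$ lie outside the union of the resulting null sets, and suppose that $g_{D+z}(c)=g_D(c)$.

Take any $b\ne a^\star(s)$. The vector $\delta=\psi(s,a^\star(s))-\psi(s,b)$ belongs to $\Delta_z^m$ for some $m$. By (10), $-\delta$ is a descent direction of $g^m_{D+z}$ at $c$. By Lemma A.5 it is also a descent direction of $g^m_D$, and hence of $g_D$. Thus $a^\star(s)$ satisfies (4), and the policy plays it.

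The vector $c$ has a density and is independent of $(D_T,z)$. Fubini's theorem therefore gives $\operatorname{err}(\hat a_T^{\rm lex})\le W(D_T)$ for almost every $(D_T,c)$. Averaging (11) over $c$ proves the theorem. ∎

### B.2 Proof of Theorem 2.2

Write $\sigma(D)=(V_D,\hat\theta_D^{\rm ri})$. Say that a demonstration $z$ *accepts* a pair $(V,\theta)$ if $\langle\theta,\delta\rangle\ge\|P_V\delta\|$ for every $\delta\in\Delta_z$. Every member of $D$ accepts $\sigma(D)$.

**Step 1: acceptance implies the desired inclusions.** Suppose that $z=(s,a)$ accepts $\sigma(D)=(V,\theta)$ and that $a\in\mathcal A_{\theta^\star}(s)$. Acceptance gives $a\in\mathcal A_\theta(s)$.

If $b\ne a$ also belongs to $\mathcal A_\theta(s)$, then $\delta=\psi(s,a)-\psi(s,b)$ satisfies $0=\langle\theta,\delta\rangle\ge\|P_V\delta\|$. Thus $\delta\perp V$. Since $\theta^\star\in V$, the actions $a$ and $b$ have the same true score, and $b\in\mathcal A_{\theta^\star}(s)$.

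**Step 2: few demonstrations determine $\sigma(D)$.** Let $\sigma(D)=(V,\theta)$ and $r=d-\dim V$. For $z\in D$, consider the convex cone

$$
M_z=\{u:\theta+tu\in N_z\text{ for all small }t>0\}.
$$

Acceptance gives $V\subseteq M_z$, so $M_z+V=M_z$. If $u$ belongs to every $M_z$, then $\theta+tu\in\mathcal C_D\subseteq V$ for small $t$. Hence $\bigcap_{z\in D}M_z=V$.

Lemma A.1(b), applied in $V^\perp$, gives a subsample $G_1$ of size at most $2r$ with $\bigcap_{z\in G_1}M_z=V$. By convexity, $N_z-\theta\subseteq M_z$. Therefore $\mathcal C_{G_1}\subseteq V$, and so $V_{G_1}=V$.

Lemma A.1(a), applied in $V$, gives a subsample $G_2$ of size at most $d-r$ whose constraints in (5), with $V$ held fixed, already determine $\theta$.

Put $G=G_1\cup G_2$, so that $|G|\le d+r$. Any subsample $D'$ with $G\subseteq D'\subseteq D$ has $V_{D'}=V$, and then has the same minimizer in (5). That is, $\sigma(D')=\sigma(D)$.

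**Step 3: the probability bound.** We use the subsampling argument familiar from Clarkson and Shor (1989) and Bousquet et al. (2020). Let $v(D)$ be the probability that a fresh demonstration does not accept $\sigma(D)$. Form $D'$ by keeping each index of $D_T$ independently with probability $p\in(0,1)$.

By Step 2, conditionally on $D_T$ we have $\sigma(D')=\sigma(D_T)$ with probability at least $p^k$. In that case every discarded demonstration accepts $\sigma(D')$. Given the kept indices, the discarded demonstrations are independent of $D'$. Hence, for $\varepsilon\in(0,1)$,

$$
p^k\,\mathbb P\big(v(D_T)>\varepsilon\big)\le\mathbb E(1-\varepsilon)^{T-|D'|}=\big(1-(1-p)\varepsilon\big)^T\le e^{-(1-p)\varepsilon T}.
$$

Let $L=\log(1/\beta)$ and $u=\sqrt{2L/k}$, and choose $\varepsilon$ so that

$$
\varepsilon T=k+\sqrt{2kL}+L=k(1+u+u^2/2).
$$

If $\varepsilon\ge1$, there is nothing to prove. Otherwise take $p=k/(\varepsilon T)$, which gives

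$$
\mathbb P\big(v(D_T)>\varepsilon\big)\le(1+u+u^2/2)^k\,e^{-ku-L}\le e^{-L}=\beta .
$$

Together with Step 1, this proves the theorem. ∎
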